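\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\title{Spectral Gaps and Interior Eigenpairs of Random Matrices\\ in Nearly Optimal Quantum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At least half of the spectral gaps of an $N\times N$ Hermitian matrix of unit norm are $O(1/N)$. At that scale, the known classical and quantum bounds for computing the $k$-th eigenvalue of a dense matrix are no better than matrix multiplication time. We determine the quantum complexity of this problem, up to logarithmic factors, for the random symmetric matrix with entries $\pm1/\sqrt N$. For every $k$ and every accuracy $\eta\le 1/(N\log^cN)$, with $c$ a constant, the $k$-th eigenvalue can be approximated in time $\tO(\min\{\sqrt N/\eta,\,N^2\})$, and this many entry queries are necessary even on average. Classical algorithms need $\tOm(N^2)$ queries throughout this range. In particular, a gap in the bulk can be resolved in time $\tO(N^{3/2})$, which is sublinear in the input size. The $\tO(N^2)$ algorithm uses QRAM, depends polylogarithmically on $1/\eta$, and also returns a classical eigenvector. Both algorithms apply to every Hermitian matrix, at a cost that depends on how the spectrum accumulates near $\lambda_k$. For any Hermitian matrix of norm at most one, plus Gaussian or random diagonal noise of size $\sigma$, they find any prescribed eigenpair to high precision in time $\tO(N^2+N^{3/2}/\sigma)$ in the QRAM model. The worst case at high precision remains open.
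\end{abstract}

\section{Introduction}

All eigenvalues of a Hermitian matrix can be computed in essentially matrix multiplication time. Many applications, such as splitting a spectrum or locating a Fermi level, need only one or two eigenvalues of a prescribed index. We study the cost of this task on a quantum computer.

\begin{problem}\label{prob}
Let $H$ be an $N\times N$ Hermitian matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and let an index $k$ be given. Put $\Delta_k=\lambda_k-\lambda_{k+1}$ and $\mu_k=(\lambda_k+\lambda_{k+1})/2$.
\begin{enumerate}
\item[(a)] \emph{Eigenvalue.} Given $\eta\in(0,1)$, find $\tilde\lambda$ with $|\tilde\lambda-\lambda_k|\le\eta$.
\item[(b)] \emph{Eigenpair.} In addition, output the entries of a unit vector $\tilde v$ with $\|H\tilde v-\tilde\lambda\tilde v\|\le\eta$.
\item[(c)] \emph{Gap.} If $\Delta_k>0$, given $\epsilon\in(0,1)$, find $\widetilde\Delta\in(1\pm\epsilon)\Delta_k$ and $\tilde\mu\in\mu_k\pm\epsilon\Delta_k/2$.
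\end{enumerate}
\end{problem}

Part (c) is the problem of Carrera Vazquez and Sobczyk \cite{CS}. They solve it in time $\tO(N^2\epsilon^{-2}\Delta_k^{-2})$ in the QRAM model, which beats matrix multiplication when the gap is large. They leave open the task of matching upper and lower bounds, and of proving lower bounds for Hermitian inputs.

Large gaps are exceptional. If $\|H\|\le1$, the gaps sum to at most $2$, so half of them are $O(1/N)$. For these gaps the bound of \cite{CS} is at least $N^4/\epsilon^2$. This paper treats that regime.

\subsection{Existing algorithms and complexity bounds}

Classically, Problem \ref{prob} can be solved in time $N^{\omega+o(1)}$, up to logarithmic factors in the accuracy \cite{BGKS,Sob}. The published bound on the matrix multiplication exponent is $\omega<2.372$ \cite{ADV}, and $\omega\le9/4$ was recently announced \cite{OAI}. We know of no faster algorithm for a bulk eigenvalue of a dense random matrix. Even for a random linear system, beating $N^\omega$ is listed as an open problem in \cite[Problem 2.8]{Simons}.

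Many quantum algorithms address the edge of the spectrum or assume a good initial state; see, e.g., \cite{LT}. Chen, Gily\'en and de Wolf \cite{CGW} output the top $q$-dimensional eigenspace in time $qN^{1.5+o(1)}$ when the gap is constant. For a bulk index, the method of \cite{CS} counts eigenvalues by estimating the trace of a matrix sign function, using \cite{Rall}. One count needs $N$ evaluations of the sign function, each of cost $\sqrt N/\Delta_k$. Even with these costs, and no other overhead, a gap of $1/N$ takes time $N^{5/2}$.

An eigenvector can be refined by solving shifted linear systems, but reading out their solutions is expensive. Tomography with iterative refinement takes time $\tO(\|A\|_FN\kappa^2)$ for a matrix $A$ of unit norm and condition number $\kappa$ \cite{Hark}. That paper also reports an unpublished improvement by Gily\'en et al.\ to linear dependence on $\kappa$, which is $N^{5/2}$ in our regime. The recent solvers \cite{BHK,DLS} output quantum states.

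As for lower bounds, \cite{CS} proves an $\Omega(N^2)$ query bound for a worst-case family of non-symmetric matrices. An $\tOm(N^{3/2})$ bound for outputting the top eigenvector of a spiked matrix appears in \cite{CGW}. High-accuracy bounds for the smallest eigenvalue in a different, phase-query model are proved in \cite{Aug}.

\subsection{Contributions and methodology}

A \emph{random sign matrix} is a symmetric matrix whose entries on and above the diagonal are independent and uniform in $\{\pm1/\sqrt N\}$.

\begin{theorem}[See Corollary \ref{cor:sign} and Theorem \ref{thm:lower}]\label{thm:main}
There is a constant $c$ such that the following holds for large $N$, every $k$, and every $\eta\le1/(N\log^cN)$. Let $H$ be a random sign matrix, and require success probability $0.95$ over $H$ and the algorithm.
\begin{enumerate}
\item Problem \ref{prob}(a) can be solved in quantum time $\tO(\sqrt N/\eta)$, using entry queries and $O(\log(N/\eta))$ qubits.
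\item Problem \ref{prob}(b) can be solved in quantum time $\tO(N^2)$ in the QRAM model.
\item For Problem \ref{prob}(a), every quantum algorithm needs $\tOm(\min\{\sqrt N/\eta,N^2\})$ entry queries, and every classical algorithm needs $\tOm(N^2)$.
\end{enumerate}
For $N/4\le k\le3N/4$ and $\epsilon\le\log^{-c}N$, the quantum complexity of Problem \ref{prob}(c) is
\[
\widetilde\Theta\big(\min\{N^{3/2}/\epsilon,\ N^2\}\big).
\]
\end{theorem}

The quantum advantage in query complexity is therefore unconditional when $\eta$ is close to the level spacing, and it disappears at $\eta\approx N^{-3/2}$. At higher precision the quantum running time stays nearly linear in the input size. There the advantage is over the best known classical algorithms.

The algorithms do not use randomness of the input. Their cost is controlled by
\[
\tau_k(\gamma)=\sum_{i=1}^N\frac1{\sqrt{(\lambda_i-\lambda_k)^2+\gamma^2}},
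\]
which they need not know in advance.

\begin{theorem}[Informal, see Theorems \ref{thm:value} and \ref{thm:pair}]
Let $\|H\|\le1$, and let $H$ have a block-encoding with normalization $\alpha$. Then $\tO(\alpha\,\tau_k(\eta))$ calls to it solve Problem \ref{prob}(a). For any $\gamma\in(0,1]$ and $d=\gamma\tau_k(\gamma)$, Problem \ref{prob}(b) can be solved at any accuracy with $\tO(d\,\alpha\,\tau_k(\gamma))$ calls and $\tO(d)$ classical matrix--vector products.
\end{theorem}

One always has $\tau_k(\eta)\le N/\eta$. If the density of eigenvalues is bounded, then $\tau_k(\eta)=\tO(N+1/\eta)$, so dimension and accuracy contribute \emph{additively}. Random perturbations enforce such a bound for every matrix (Corollary \ref{cor:smooth}). As one consequence, a sparse matrix with diagonal disorder of constant strength can be fully diagonalized in quantum time $\tO(N^2)$, the size of the output.

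\subsubsection*{Counting scale by scale}
We keep the counting queries of \cite{CS}, but split the sign function into dyadic scales. Fine scales need long circuits and involve few eigenvalues. We prepare the state that weights those eigenvalues at the cost of a single matrix inversion. This is in the spirit of variable-time amplitude amplification and estimation \cite{Amb12,CGJ}. Our implementation enlarges the linear system; related devices appear in \cite{Dal,LS}.

\subsubsection*{From low to high precision}
We run randomized subspace iteration \cite{HMT} with a resolvent filter, and use one more count to identify the index of each computed eigenvalue. The resolvent is read out through Hadamard sketches \cite{AC,Tro11} of increasing size. Each sketch of the solution improves the conditioning of the system that determines the next one.

\subsubsection*{Lower bounds}
We use the adversary method \cite{Amb02,Aar}, with a relation generated by a random walk on matrices. The walk flips an entry at a rate proportional to the resulting increase of $\lambda_k$. It moves $\lambda_k$ by $\eta$ within about $\eta N^{3/2}$ flips. It also nearly preserves the uniform distribution, which is why the bounds hold on average.

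\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ and $\|\cdot\|_{\ell_1}$ for the maximum and the sum of the absolute entries. For Hermitian $A$ with eigenvalues $a_i$, let $\tau(A,\gamma)=\sum_i(a_i^2+\gamma^2)^{-1/2}$. Thus $\tau_k(\gamma)=\tau(H-\lambda_k,\gamma)\ge1/\gamma$. Term by term, for $c\ge1$ and real $E$,
\begin{equation}\label{eq:tau}
\tau(A,c\gamma)\le\tau(A,\gamma)\le c\,\tau(A,c\gamma),\qquad \tau(A-E,\gamma)\le(1+|E|/\gamma)\,\tau(A,\gamma).
\end{equation}
The notation $\tO$ hides polylogarithmic factors in $N$, the normalization, and the inverses of all accuracy, scale and failure parameters. The notation $\tOm$ hides powers of $\log N$.

\subsection{Model of computation}

A classical machine with words of polylogarithmic length controls a quantum circuit. In the QRAM model, the circuit may read classical memory in superposition, and only the classical machine writes to it. \emph{Time} counts classical operations, gates, queries and memory reads.

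A unitary is an \emph{$\alpha$-block-encoding} of $A$ if its top left block is $A/\alpha$. We assume $\|H\|\le1$, and that an $\alpha$-block-encoding of $H$ with $\alpha\ge1$ can be applied in time $\tO(\cC)$, where $\cC\ge1$. The same holds for its inverse and controlled versions. Implementation errors enter the cost polylogarithmically, so we make them negligible and suppress them. A classical product $Hv$ takes time $\tO(\cM)$, where $\cM\ge N$.

Each subroutine succeeds \emph{with high probability}: failure probability $\delta$ costs a factor polylogarithmic in $1/\delta$. Cost bounds hold on the success event. In Sections 2 and 3 we take $N$ to be a power of two. Otherwise we pad $H$ with eigenvalues $-2$ and rescale, which changes $\tau_k$ by a constant factor.

\subsection{Outline}
Section 2 develops the subroutines, and Section 3 gives the algorithms for general matrices. Section 4 specializes them to random and perturbed matrices. Section 5 proves the lower bounds. Standard tools are collected in Appendix A.

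\section{Main Subroutines}

In this section $A$ is Hermitian and has a $1$-block-encoding. \emph{Cost} $T$ means $T$ calls to it and $\tO(T)$ other operations.

\subsection{Inverting a bordered matrix}

The following lemma multiplies an inverse by matrices of large norm without paying for their norm.

\begin{lemma}\label{lem:border}
Let $g\in(0,1]$. Suppose that $B$, $gL$ and $gR$ have $O(1)$-block-encodings, and that $B^{-1}$, $LB^{-1}$, $B^{-1}R$ and $LB^{-1}R$ have norm $O(1/g)$. Then $\tO(1/g)$ calls to these encodings give an $\tO(1)$-block-encoding of $gLB^{-1}R$.
\end{lemma}
\begin{proof}
Consider
\[
M=\begin{pmatrix}gI&-gL&0\\0&B&-gR\\0&0&gI\end{pmatrix},\qquad
M^{-1}=\begin{pmatrix}I/g&LB^{-1}&LB^{-1}R\\0&B^{-1}&B^{-1}R\\0&0&I/g\end{pmatrix}.
\]
Then $M$ has an $O(1)$-block-encoding and $\|M^{-1}\|=O(1/g)$. Apply Fact \ref{fact:qsvt} and take the top right block of $gM^{-1}$.
\end{proof}

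\subsection{Counting eigenvalues}

\begin{lemma}[\textsf{COUNT}]\label{lem:count}
Let $w\in(0,1]$ and $T=\tau(A,w)+1/w$. Without knowing $T$, at cost $\tO(T)$ and with high probability, one can compute an integer $z$ and a number $\hat\tau$ such that
\[
\#\{i:a_i\ge w\}\le z\le\#\{i:a_i>-w\},\qquad \tau(A,w)\le\hat\tau=\tO(T).
\]
The algorithm uses no QRAM, and $O(\log(N/w))$ qubits beyond those of the block-encoding.
\end{lemma}
\begin{proof}
Let $\gamma_j=2^{-j}$ for $0\le j\le J$, where $J$ is least with $\gamma_J\le w/\sqrt{\ln(8N)}$. Put
\[
\Phi_j=\gamma_j^2(A^2+\gamma_j^2)^{-1},\qquad d_j=\tr\Phi_j .
\]
Then $d_j\le d_{j-1}\le4d_j$ and $d_j\ge N\gamma_j^2/2$. Also $d_j/\gamma_j\le\tau(A,\gamma_j)$, so \eqref{eq:tau} gives
\begin{equation}\label{eq:level}
(d_j+1)/\gamma_j=\tO(T).
\end{equation}

\emph{One scale.} Suppose we know a number $D\ge\max\{d_j,1\}$. Let $\chi=\sum_i e_i\otimes e_i$, a maximally entangled state scaled by $\sqrt N$. Apply Lemma \ref{lem:border} with
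\[
g=\gamma_j,\qquad B=(A+i\gamma_j)\otimes I,\qquad L=I,\qquad R=\chi/\sqrt D .
\]
Its hypotheses hold because $\|gR\|^2=N\gamma_j^2/D\le2$ and $\|B^{-1}R\|^2=d_j/(\gamma_j^2D)\le\gamma_j^{-2}$. At cost $\tO(1/\gamma_j)$ we obtain an encoding of the vector $\psi=\gamma_jB^{-1}R$.

If $\varphi\equiv1$, or $\varphi$ is as in Fact \ref{fact:qsvt}, then
\[
\psi^\dagger\big(\varphi(A/\gamma_j)\otimes I\big)\psi=\tr\big(\varphi(A/\gamma_j)\Phi_j\big)/D .
\]
Fact \ref{fact:read}(i) therefore estimates $\tr(\varphi(A/\gamma_j)\Phi_j)$ to within $\theta$ at cost $\tO(D/(\theta\gamma_j))$.

\emph{Finding the bounds $D$.} Set $D_0=N\le 2d_0$. Given $D_{j-1}\ge d_{j-1}\ge d_j$, estimate $d_j$ to within $1$ and add $2$. This gives $D_j\in[d_j+1,d_j+3]$. By \eqref{eq:level}, each step costs $\tO(T)$.

\emph{The count.} With $\varphi(u)=(1+u^2)(\erf(u)-\erf(u/2))$, telescoping gives
\[
\tr\erf(A/\gamma_J)=\tr\erf(A)+\sum_{j=1}^J\tr\big(\varphi(A/\gamma_j)\Phi_j\big).
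\]
Estimate each term to within $\theta=1/(4J+4)$. The first term equals $\chi^\dagger(\erf(A)\otimes I)\chi$ and costs $\tO(N)=\tO(T)$. The others cost $\tO(T)$ by \eqref{eq:level}. Let $\tilde t$ be the sum of the estimates.

The function $(1+\erf(a/\gamma_J))/2$ takes values in $[0,1]$. For $|a|\ge w$ it is within $1/(16N)$ of the indicator of $a>0$. Hence $(N+\tilde t)/2$ lies within $3/16$ of the interval claimed for $z$. Round it to the nearest integer.

\emph{The bound $\hat\tau$.} Put $\hat\tau=4\sum_jD_j/\gamma_j=\tO(T)$. For an eigenvalue $a$, let $m=\max\{|a|,\gamma_J\}$ and choose $j$ with $m\le\gamma_j<2m$. Then
\[
\frac{\gamma_j}{a^2+\gamma_j^2}\ge\frac1{4m}\ge\frac1{4\sqrt{a^2+w^2}}.
\]
Summing over the eigenvalues gives $\hat\tau\ge\tau(A,w)$.
\end{proof}

\subsection{Oblivious sketches}

A \emph{sketch of rate} $p\in(0,1]$ is a matrix $S=p^{-1/2}\Pi FD$. Here $D$ is a diagonal matrix of random signs, $F$ is the unitary Hadamard matrix, and $\Pi$ is a diagonal projector that keeps each coordinate independently with probability $p$. With high probability $S$ has $\tO(pN+1)$ nonzero rows. It can be applied classically in time $\tO(N)$. With QRAM it has a $p^{-1/2}$-block-encoding that takes time $\tO(1)$. The next lemma is standard \cite{Tro11,CNW}.

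\begin{lemma}\label{lem:sketch}
Let $W$ be a fixed matrix with $N$ rows and at most $N$ columns, with $\|W\|\le1$ and $\|W\|_F^2\le d$. Let $\theta\in(0,1]$. If $p=1$ or $pN\ge Cd\,\theta^{-2}\log^2(N/\delta)$, for an absolute constant $C$, then $\|W^\dagger(S^\dagger S-I)W\|\le\theta$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The case $p=1$ is trivial. Let $z_i=W^\dagger DFe_i$. Apply Hoeffding's inequality to each entry of each $z_i$. With probability $1-\delta/2$, all $i$ satisfy $\|z_i\|^2\le\beta:=O((d/N)\log(N/\delta))$.

Given $D$, the matrix in question is $\sum_i(\Pi_{ii}/p-1)z_iz_i^\dagger$. Its terms are independent and centered, and have norm at most $\beta/p$. Its variance is at most $(\beta/p)\|W\|^2$. The matrix Bernstein inequality \cite{Tro12} bounds the failure probability by $2N\exp(-\Omega(\theta^2p/\beta))\le\delta/2$.
\end{proof}

\subsection{Reading out the resolvent}

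\begin{lemma}[\textsf{SOLVE}]\label{lem:solve}
Let $\gamma\in(0,1]$ and $Z=A+i\gamma$. Given $\tau\ge\tau(A,\gamma)$, a classical vector $b$ and $\xi\in(0,1)$, one can compute with high probability a classical vector $\tilde x$ with $\|\tilde x-Z^{-1}b\|\le\xi\|b\|$. In the QRAM model this has cost $\tO(\tau)$, plus $O(\log(\tau/\xi))$ classical products with $A$.
\end{lemma}
\begin{proof}
Let $x=Z^{-1}b$, and suppose we know $\rho\ge\|x\|$. We show how to approximate $x$ to within $\rho/4$ at cost $\tO(\tau)$. This suffices by iterative refinement: start with $\rho=\tau\|b\|$, and repeat on the classically computed residual with $\rho$ halved and fresh sketches.

\emph{Parameters.} Put $n=\log_2N$, $\theta=1/(8n)$ and $\Lambda=C\theta^{-2}\log^2(N/\delta)$, where $\delta$ is the failure probability allowed per sketch. Let
\[
g_j=2^j\theta/\tau,\qquad p_j=\min\{1,\Lambda g_j\tau/N\}.
\]
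Let $J$ be the least $j\ge1$ with $p_j=1$. Since $\Lambda\theta\ge1$, we have $J\le n$. Since $\tau\ge N/2$, we have $g_j\le p_j\le p_{j+1}$ for $j<J$. Set $S_0=0$, and let $S_j$ be a sketch of rate $p_j$ for $1\le j\le J$. Note that $S_J$ is unitary.

Define $W_j=(g_j|Z+ig_j|^{-1})^{1/2}$. Then $\|W_j\|\le1$ and $\|W_j\|_F^2\le g_j\tau$. With high probability, for every $j$,
\begin{equation}\label{eq:emb}
\|W_j(S_j^\dagger S_j-I)W_j\|\le\theta,\qquad\|S_jx\|\le2\rho .
\end{equation}
For $j\ge1$ this is Lemma \ref{lem:sketch}, applied to $W_j$ and to $x/\|x\|$. For $j=0$ it follows from $\|W_0\|^2\le g_0\tau=\theta$.

The $W_j$ commute and satisfy $W_j\preceq W_{j+1}$. Hence both $\|S_jW_j\|$ and $\|S_{j+1}W_j\|$ are at most $\sqrt{1+\theta}$.

\emph{The regularized matrices.} Put $B_j=Z+ig_jS_j^\dagger S_j$. The matrix $W_j(Z+ig_j)W_j/g_j$ is unitary, and by \eqref{eq:emb} it differs from $W_jB_jW_j/g_j$ by at most $\theta$. Therefore
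\[
B_j^{-1}=g_j^{-1}W_jY_jW_j\qquad\text{with }\|Y_j\|\le1/(1-\theta).
\]
With $\kappa=(1+\theta)/(1-\theta)$, it follows that the four matrices
\begin{equation}\label{eq:four}
B_j^{-1},\quad S_{j+1}B_j^{-1},\quad B_j^{-1}S_j^\dagger,\quad S_{j+1}B_j^{-1}S_j^\dagger
\end{equation}
have norm at most $\kappa/g_j$.

\emph{Induction.} We compute vectors $y_j$ whose errors $e_j=\|y_j-S_jx\|$ satisfy $e_{j+1}\le\kappa e_j+\theta\rho$, starting from $y_0=0$ and $e_0=0$. Since $\kappa^n\le2$, this keeps $e_j\le2n\theta\rho=\rho/4$.

Given $y_j$, compute $f_j=b+ig_jS_j^\dagger y_j$ and store it. From $B_jx=b+ig_jS_j^\dagger S_jx$ we get
\[
B_j^{-1}f_j=x+ig_jB_j^{-1}S_j^\dagger(y_j-S_jx).
\]
So by \eqref{eq:four},
\begin{equation}\label{eq:step}
\|B_j^{-1}f_j-x\|\le\kappa e_j,\qquad\|S_{j+1}B_j^{-1}f_j-S_{j+1}x\|\le\kappa e_j .
\end{equation}

Apply Lemma \ref{lem:border} with $g=g_j$, $B=B_j$, $L=S_{j+1}$ and $R=f_j/(g_j\rho)$. The required block-encodings exist because $g_j\le p_j\le p_{j+1}$ and
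\[
\|f_j\|\le\|b\|+\|y_j\|\le5\rho .
\]
The four norm bounds follow from \eqref{eq:emb}, \eqref{eq:four} and \eqref{eq:step}. At cost $\tO(1/g_j)$ we obtain an encoding of the vector $S_{j+1}B_j^{-1}f_j/\rho$.

This vector is supported on $\tO(g_j\tau)$ known coordinates. Fact \ref{fact:read}(ii) estimates it to within $\theta$ at total cost $\tO(g_j\tau/g_j)=\tO(\tau)$. Multiply the estimate by $\rho$ to obtain $y_{j+1}$. By \eqref{eq:step} it satisfies the recursion. Finally, output $S_J^\dagger y_J$.
\end{proof}

\section{Main algorithms}

For $|E|\le2$, the matrix $(H-E)/(3\alpha)$ has a $1$-block-encoding. We apply the subroutines to this matrix, but state all thresholds in the units of $H$. A count at $E$ with resolution $w$ then has cost $\tO(\alpha(\tau(H-E,w)+1/w))$.

\begin{algo}[$k$-th eigenvalue]\label{alg:value}
Start with $[l,r]=[-1,1]$. While $r-l>2\eta$, do the following.
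\begin{enumerate}
\item Put $E=(l+r)/2$ and $w=(r-l)/4$. Let $z$ be the count for $H-E$ at resolution $w$.
\item If $z\ge k$, set $l=E-w$. Otherwise set $r=E+w$.
\end{enumerate}
Return $(l+r)/2$.
\end{algo}

\begin{theorem}\label{thm:value}
With high probability, Algorithm \ref{alg:value} solves Problem \ref{prob}(a) in time $\tO(\alpha\,\cC\,\tau_k(\eta))$. It uses $O(\log(N\alpha/\eta))$ qubits, and no QRAM, beyond what the block-encoding requires.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:count}, $z\ge k$ implies $\lambda_k>E-w$, and $z<k$ implies $\lambda_k<E+w$. So $[l,r]$ always contains $\lambda_k$, and its length shrinks by a factor $3/4$ in each round.

In every round $|E-\lambda_k|\le2w$ and $w>\eta/2$. By \eqref{eq:tau},
\[
\tau(H-E,w)+1/w\le4\tau_k(w)\le8\tau_k(\eta).\qedhere
\]
\end{proof}

\begin{algo}[$k$-th eigenpair]\label{alg:pair}
The inputs are $k$, $\eta$ and a scale $\gamma\in(0,1]$. The parameter $q=\tO(1)$ is fixed in the proof.
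\begin{enumerate}
\item Find $E$ with $|E-\lambda_k|\le\gamma/4$ by Algorithm \ref{alg:value}, and put $A=H-E$. Obtain $\hat\tau\ge\tau(A,\gamma)$ from Lemma \ref{lem:count}, and put $\hat d=\lceil\gamma\hat\tau\rceil$.
\item Draw a sketch $S$ as in Lemma \ref{lem:sketch}, with $d=8\hat d$ and $\theta=1/2$. Let $\Omega$ consist of the nonzero columns of $S^\dagger$.
\item Let $\Phi=\gamma^2(A+i\gamma)^{-1}(A-i\gamma)^{-1}$. Using Lemma \ref{lem:solve} for $\pm A$, compute $Y$ with $\|Y-\Phi^q\Omega\|\le8^{-q}$. Let $Q$ be the orthonormal factor in a thin QR decomposition of $Y$.
\item Compute the eigenvalues $\nu_1\le\nu_2\le\cdots$ of $Q^\dagger A^2Q$. Put $w=\gamma/(24\hat d)$, and choose $t$ such that $(t-2w,t+2w)$ lies in $[\gamma/2,\gamma]$ and contains no $\sqrt{\nu_i}$. Let $Q_1$ consist of the Ritz vectors with $\nu_i<t^2$.
\item Let $z$ be the count for $H-E-t$ at resolution $w$. Return the $(k-z)$-th largest eigenvalue of $Q_1^\dagger HQ_1$ and its Ritz vector.
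\end{enumerate}
\end{algo}

Step 4 uses the folded spectrum \cite{WZ} to exclude spurious interior Ritz values.

\begin{theorem}\label{thm:pair}
Let $\gamma\in(0,1]$ and $d=\gamma\tau_k(\gamma)\ge1$. With high probability, Algorithm \ref{alg:pair} solves Problem \ref{prob}(b) in the QRAM model in time
\[
\tO\big(d\,(\cM+\alpha\,\cC\,\tau_k(\gamma)+Nd)\big).
\]
The dependence on $1/\eta$ is polylogarithmic, and no lower bound on any gap is assumed.
\end{theorem}
\begin{proof}
By \eqref{eq:tau}, $\hat\tau=\tO(\tau_k(\gamma))$ and $\hat d=\tO(d)$. Also $\tr\Phi\le\gamma\tau(A,\gamma)\le\hat d$. Let the columns of $V_1$ and $V_2$ be the orthonormal eigenvectors of $A$ on which $\Phi$ is at least $1/2$ and at least $1/8$, respectively. They number at most $2\hat d$ and $8\hat d$. The columns of $V_1$ correspond exactly to the eigenvalues with $|a_i|\le\gamma$.

\emph{The subspace contains $V_1$ approximately.} With high probability $G=V_2^\dagger\Omega\Omega^\dagger V_2\succeq I/2$. The matrix $X=\Omega^\dagger V_2G^{-1}V_2^\dagger V_1$ then satisfies $\|X\|\le\sqrt2$ and
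\[
\Omega X=V_1+(I-V_2V_2^\dagger)\Omega X .
\]
Let $\Phi_1=V_1^\dagger\Phi V_1\succeq I/2$. Applying $\Phi^q$ and using $\|\Omega\|\le\sqrt N$, we obtain
\[
\|YX\Phi_1^{-q}-V_1\|\le4^{-q}\sqrt2\,(\sqrt N+1)=:\xi .
\]
Hence $\|(I-QQ^\dagger)V_1\|\le\xi$. Choose $q=\tO(1)$ so that $\xi\le c\,\eta w^2$ for a small absolute constant $c$.

\emph{The threshold $t$ lies in a gap.} Let $s_1\le s_2\le\cdots$ be the eigenvalues of $A^2$. Put $\nu_i=\infty$ when $i$ exceeds the number of columns of $Q$. Interlacing gives $\nu_i\ge s_i$. In particular at most $2\hat d$ of the $\nu_i$ are at most $\gamma^2$, so $t$ exists by the pigeonhole principle.

If $s_i\le\gamma^2$, project the first $i$ eigenvectors of $A^2$ onto the range of $Q$. The min-max principle gives $\nu_i\le s_i+O(\xi)$. Consequently, for every $i$,
\[
\big|\min\{\sqrt{\nu_i},\gamma\}-\min\{\sqrt{s_i},\gamma\}\big|=O(\sqrt\xi)\le w .
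\]
So no $|a_i|$ lies in $(t-w,t+w)$. Moreover, the number $\ell$ of eigenvalues with $|a_i|<t$ equals the number of columns of $Q_1$.

\emph{The Ritz pairs are accurate.} Let $V$ hold these $\ell$ eigenvectors, and let $Q_2$ hold the Ritz vectors that are not in $Q_1$. Since $Q_2^\dagger A^2Q_1=0$,
\[
(Q_2^\dagger A^2Q_2)(Q_2^\dagger V)-(Q_2^\dagger V)(V^\dagger A^2V)=Q_2^\dagger A^2(QQ^\dagger-I)V .
\]
The right side has norm $O(\xi)$. On the left, $Q_2^\dagger A^2Q_2\succeq(t+2w)^2$ and $\|V^\dagger A^2V\|\le t^2$. Thus $\|Q_2^\dagger V\|=O(\xi/w^2)$, and so $\|(I-Q_1Q_1^\dagger)V\|=O(\xi/w^2)$.

Since $Q_1$ and $V$ both have $\ell$ columns, $\|Q_1-VU\|=O(\xi/w^2)$ for some unitary $U$. By Weyl's inequality, the ordered eigenvalues of $Q_1^\dagger HQ_1$ are within $\eta$ of those of $H$ in $(E-t,E+t)$. The Ritz residuals are at most $\eta$ as well.

\emph{The index is correct.} No eigenvalue lies in $(E+t-w,E+t+w)$, so $z$ is exactly the number of eigenvalues above $E+t$. The window $(E-t,E+t)$ therefore contains $\lambda_{z+1},\dots,\lambda_{z+\ell}$. It contains $\lambda_k$ because $t>\gamma/4$.

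\emph{Time.} Step 3 makes $\tO(d)$ calls to Lemma \ref{lem:solve}, each taking time $\tO(\cM+\alpha\cC\hat\tau)$. The factors $\gamma(A\pm i\gamma)^{-1}$ are contractions, so the errors of successive calls only add. Step 5 takes time $\tO(\alpha\cC\hat d\hat\tau)$ by \eqref{eq:tau}.

The remaining work is $\tO(d)$ products with $H$ and $\tO(Nd^2)$ operations for Householder QR and small Hermitian eigenproblems. These procedures are backward stable, and all our tolerances have $\tO(1)$ bits, so that word length suffices.
\end{proof}

\begin{corollary}\label{cor:gap}
Without prior knowledge of $\Delta_k$, Problem \ref{prob}(c) reduces to $O(\log(4/(\epsilon\Delta_k)))$ instances of Problem \ref{prob}(a), with indices $k,k+1$ and accuracies $\eta\ge\epsilon\Delta_k/16$.
\end{corollary}
\begin{proof}
For $\eta=1/2,1/4,\dots$, estimate both eigenvalues, and stop when the estimated gap is at least $6\eta/\epsilon$. At that point $\Delta_k\ge4\eta/\epsilon$, which gives the required accuracy. The test passes once $\eta\le\epsilon\Delta_k/8$. Allow failure probability $\delta2^{-j}$ in round $j$.
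\end{proof}

\section{Complexity in QRAM}

Call $H$ \emph{$(K,\sigma)$-regular} if every interval $I$ contains at most $K(1+N|I|/\sigma)$ of its eigenvalues. Grouping the eigenvalues into dyadic shells around $\lambda_k$ gives, for every $k$,
\begin{equation}\label{eq:reg}
\tau_k(\gamma)=\tO\big(K(N/\sigma+1/\gamma)\big).
\end{equation}
In particular, the choice $\gamma=\sigma/N$ in Theorem \ref{thm:pair} gives $d=\tO(K)$. Below, matrices of norm $O(1)$ are implicitly rescaled to have norm at most one.

\begin{fact}\label{fact:rmt}
There is $K=\log^{O(1)}N$ such that, for each $k$, a random sign matrix has the following properties with probability $1-o(1)$, uniformly in $k$.
\begin{enumerate}
\item[(i)] $\|H\|\le3$, and $H$ is $(K,1)$-regular \cite{TV1,TV2}.
\item[(ii)] $H$ has an orthonormal eigenbasis with all entries at most $\sqrt{K/N}$ in absolute value \cite{TV1,TV2}.
\item[(iii)] The gaps adjacent to $\lambda_k$ are at least $2/(N\log N)$ \cite{NTV}.
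\item[(iv)] If $N/4\le k\le3N/4$, then $\Delta_k\le K/N$ \cite{TV1}.
\end{enumerate}
\end{fact}

\begin{corollary}\label{cor:sign}
For a random sign matrix and any $k$, with success probability $1-o(1)$:
\begin{enumerate}
\item Problem \ref{prob}(a) takes time $\tO(N^{3/2}+\sqrt N/\eta)$, with entry queries and $O(\log(N/\eta))$ qubits.
\item Problem \ref{prob}(b) takes time $\tO(N^2)$ in the QRAM model.
\item Problem \ref{prob}(c) takes time $\tO(\min\{N^{3/2}/\epsilon,N^2\})$ in the QRAM model.
\end{enumerate}
\end{corollary}
\begin{proof}
Fact \ref{fact:enc} gives $\alpha=\sqrt N$ and $\cC=\tO(1)$ from entry queries, and $\cM=N^2$. Apply Theorem \ref{thm:value}, and Theorem \ref{thm:pair} with $\gamma=1/N$, using \eqref{eq:reg}. For the last item, use Corollary \ref{cor:gap} and Fact \ref{fact:rmt}(iii), and run the cheaper of the two algorithms in each round.
\end{proof}

\begin{corollary}[Smoothed complexity]\label{cor:smooth}
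Let $H=H_0+\sigma V$, where $H_0$ is any Hermitian matrix with $\|H_0\|\le1$ and $\sigma\in(0,1]$ is known. Let $V$ be a GUE matrix with entries of variance $1/N$, or a diagonal matrix with independent entries uniform in $[-1,1]$. With probability $1-o(1)$ over $V$, the following hold in the QRAM model.
\begin{enumerate}
\item For every $k$, Problem \ref{prob}(b) for $H$ takes time $\tO(N^2+N^{3/2}/\sigma)$.
\item If $V$ is diagonal and $H_0$ has at most $s$ nonzero entries per row, it takes time $\tO(sN/\sigma)$. All eigenvalues and eigenvectors of $H$ can then be computed to within $\eta$ in time $\tO(sN^2/\sigma)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both models, for every interval $I$ and every $m\ge1$,
\[
\Pr[I\text{ contains at least }m\text{ eigenvalues}]\le(CN|I|/\sigma)^m/m!,
\]
with $C$ absolute. This is \cite[Theorem 2]{APSSS} for the GUE and \cite[Corollary 2.4]{CGK} for diagonal noise. With probability $1-o(1)$ we have $\|H\|\le4$. A union bound over $O(N/\sigma)$ intervals of length $\sigma/N$ shows that $H$ is $(O(\log(N/\sigma)),\sigma)$-regular.

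Apply Theorem \ref{thm:pair} with $\gamma=\sigma/N$. In the dense case $\alpha=O(\sqrt N)$ and $\cM=N^2$, and building the data structure takes time $\tO(N^2)$. In the sparse case $\alpha=O(s)$ and $\cM=O(sN)$.

Taking $m=2$ shows that all gaps exceed $h=\sigma^2/N^3$ with probability $1-O(1/N)$. Accuracy $\eta h/10$ in Problem \ref{prob}(b) then places each computed vector within $\eta$ of a unit eigenvector.
\end{proof}

\section{A lower bound in the Black-Box model}

Identify a sign matrix with a string $x\in\{\pm1\}^M$, where $M=N(N+1)/2$, and write it as $H_x$. A query returns one coordinate of $x$, in superposition in the quantum case. The bounds also hold if the data structure of Fact \ref{fact:enc} is supplied for free: all magnitudes are equal, so only the signs carry information.

\begin{theorem}\label{thm:lower}
There is a constant $c$ such that the following holds for large $N$, every $k$ and every $\eta\le1/(N\log^cN)$. Suppose that an algorithm solves Problem \ref{prob}(a) for a random sign matrix with probability at least $0.9$. Then it makes $\tOm(\min\{\sqrt N/\eta,N^2\})$ queries if it is quantum, and $\tOm(N^2)$ queries if it is classical.
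\end{theorem}

Put $f(x)=\lambda_k(H_x)$ and $\partial_ef(x)=f(x^e)-f(x)$, where $x^e$ is $x$ with coordinate $e$ flipped. Let $\rho=1/(N\log N)$.

Suppose that $x$ satisfies Fact \ref{fact:rmt}(i)--(iii). On the circle $|z-f(x)|=\rho$ we have $|\lambda_i-z|\ge\max\{\rho,|\lambda_i-\lambda_k|/2\}$ for all $i$. By \eqref{eq:reg},
\begin{equation}\label{eq:G}
\|(H_x-z)^{-1}\|_{\max}\le\frac KN\sum_i\frac1{|\lambda_i-z|}\le g
\end{equation}
for some $g=\log^{O(1)}N$. We fix such a $g\ge\log N$, and choose $c$ so that $\eta\le1/(10^6g^4N)$.

\begin{lemma}\label{lem:walk}
Partition $\{\pm1\}^M$ into subcubes, each fixing at most $N^2/(32g^2)$ coordinates. There is a measure $\nu$ on pairs $(x,y)$, of total mass between $0.98$ and $1$, with the following properties.
\begin{enumerate}
\item[(i)] Each pair lies in a single subcube and satisfies $f(y)-f(x)>2\eta$.
\item[(ii)] The marginals of $x$ and $y$ are at most $2^{-M}$ and $1.04\cdot2^{-M}$, respectively, at every point.
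\item[(iii)] For each coordinate $e$, the restriction of $\nu$ to $\{x_e\ne y_e\}$ has marginals at most $\theta2^{-M}$ and $1.04\,\theta2^{-M}$, where $\theta=O(g^7/N^2+g^3\eta/\sqrt N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set
\[
m=\lceil4\cdot10^7g^6+150g^2\eta N^{3/2}\rceil .
\]
For large $N$ we have $m\le\sqrt N/(1000g^2)$.

Let $F$ denote the set of free coordinates of the subcube under consideration, and let $H^F_x$ be $H_x$ with the other entries set to zero. Conditioned on the subcube, the free entries are independent signs, so $\|H_x^F\|=O(1)$ with probability $1-o(1)$ \cite[Section 4.4]{Ver}. Call $x$ \emph{good} if it satisfies Fact \ref{fact:rmt}(i)--(iii) and $\|H^F_x\|\le g$. At least a $0.99$ fraction of all strings is good.

\emph{Perturbation bounds.} Fix a good $x$, and let $G(z)=(H_x-z)^{-1}$ for $z$ on the circle in \eqref{eq:G}. Let $E$ be real symmetric with $\|E\|_{\ell_1}\le1/(2g)$.

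A null vector $u$ of $H_x+E-z$ satisfies $u=-G(z)Eu$. Hence $\|u\|_{\max}\le\|u\|_{\max}/2$, and $u=0$. The resolvent identity then gives $\|(H_x+E-z)^{-1}\|_{\max}\le2g$. By continuity in $E$, the circle encloses exactly one eigenvalue of $H_x+E$, namely the $k$-th.

Let $P_E$ be its eigenprojector. Integrating the resolvent over the circle, and using the resolvent identity again, we get for any two such perturbations
\begin{equation}\label{eq:P}
\|P_E\|_{\max}\le\frac{2g}N,\qquad\|P_E-P_{E'}\|_{\max}\le\frac{4g^2}N\|E-E'\|_{\ell_1}.
\end{equation}

Let $y$ lie in the subcube of $x$, within Hamming distance $m$ of it. Let $P$ be the $k$-th eigenprojector of $H_y$, and put $E_e=H_{y^e}-H_y$. Then $\|E_e\|_{\ell_1}\le4/\sqrt N$. Since $4(m+1)/\sqrt N\le1/(2g)$, the bounds \eqref{eq:P} apply along the segment from $H_y$ to $H_{y^e}$. Along it, the derivative of $\lambda_k$ is the trace of $E_e$ against the current projector. Therefore
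\begin{equation}\label{eq:partial}
|\partial_ef(y)|\le B:=8gN^{-3/2},\qquad|\partial_ef(y)-\tr(PE_e)|\le64g^2/N^2 .
\end{equation}

Define the total upward and downward slopes
\[
u_+(y)=\sum_{e\in F}\max\{\partial_ef(y),0\},\qquad u_-(y)=\sum_{e\in F}\max\{-\partial_ef(y),0\}.
\]
The key identity is $\sum_{e\in F}E_e=-2H_y^F$. Together with $\|H_y^F\|\le g+1$ and \eqref{eq:partial}, it gives
\begin{equation}\label{eq:div}
|u_+(y)-u_-(y)|\le2(g+1)+64g^2\le70g^2 .
\end{equation}

Next, $\sum_{e}|\tr(PE_e)|=2\|P\|_{\ell_1}/\sqrt N$, where the sum runs over all coordinates. Since $\|P\|_F=1$, \eqref{eq:P} gives $N/(2g)\le\|P\|_{\ell_1}\le N$. The fixed coordinates contribute at most $BN^2/(32g^2)=\sqrt N/(4g)$ to $\sum_e|\partial_ef(y)|$. Combining these estimates with \eqref{eq:partial} and \eqref{eq:div}, we get for large $N$
\begin{equation}\label{eq:size}
\sqrt N/(3g)\le u_\pm(y)\le2\sqrt N .
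\end{equation}
Call a string \emph{tame} if it satisfies \eqref{eq:div}, \eqref{eq:size} and the first bound in \eqref{eq:partial} for all $e$. We have shown that every string within distance $m$ of a good string, in the same subcube, is tame.

\emph{Two walks.} Let $Z=4\sqrt N$. From a tame $y$, the \emph{up-walk} flips $e\in F$ with probability $\max\{\partial_ef(y),0\}/Z$, and otherwise stays at $y$. The \emph{down-walk} is defined in the same way with $-\partial_ef$. Both walks are killed at strings that are not tame. In one step, either walk flips a given coordinate with probability at most $B/Z=2g/N^2$.

Run the up-walk $y_0,\dots,y_m$ from a uniform string $y_0$. If $y_0$ is good, every string visited is tame. Each step then increases $f$ by an amount in $[0,B]$. By Cauchy--Schwarz and \eqref{eq:size}, the conditional mean of this increase is at least
\[
\frac{u_+^2}{MZ}\ge\beta:=\frac{N^{-3/2}}{36g^2}.
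\]
Apply Chebyshev's inequality to the martingale of centered increments. The total increase is at least $m\beta/2>2\eta$, except with probability $4B^2/(m\beta^2)\le0.01$.

Let $\nu$ be the law of $(y_0,y_m)$, restricted to the event that $y_0$ is good and the increase exceeds $2\eta$. Its mass is at least $0.98$. It satisfies (i), and the bounds on the first marginal hold with $\theta=2gm/N^2$.

\emph{Reversal.} Since $\partial_ef(y^e)=-\partial_ef(y)$, an up-move from $y$ to $y^e$ has the same probability as the down-move from $y^e$ to $y$. By \eqref{eq:div} and \eqref{eq:size}, the holding probabilities of the two walks have ratio
\[
\frac{1-u_+/Z}{1-u_-/Z}\le1+\frac{35g^2}{\sqrt N}.
\]
So each path contributing to $\nu$ has probability at most $(1+35g^2/\sqrt N)^m\le1.04$ times that of its reversal under the down-walk from a uniform string. This gives the bounds on the second marginal.
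\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Classical algorithms.} Fix the random bits so that the error over a uniform input is at most $0.1$. If the resulting decision tree has depth at most $N^2/(32g^2)$, apply Lemma \ref{lem:walk} to its leaves. The two strings of a pair receive the same answer, which is wrong for at least one of them by (i). By (ii), $0.98\le2.04\cdot0.1$, a contradiction.

\emph{Quantum algorithms.} Apply Lemma \ref{lem:walk} to the trivial partition. Let $\psi_t^x$ be the state after $t$ queries on input $x$, and let $\Pi_e$ project onto the part that queries coordinate $e$. Put
\[
W_t=\sum_{x,y}\nu(x,y)\langle\psi_t^x,\psi_t^y\rangle ,
\]
so that $W_0\ge0.98$. One query changes an inner product by at most
\[
2\sum_{e:x_e\ne y_e}\|\Pi_e\psi^x\|\,\|\Pi_e\psi^y\|\le\sum_{e:x_e\ne y_e}\big(\|\Pi_e\psi^x\|^2+\|\Pi_e\psi^y\|^2\big),
\]
where $\psi^x,\psi^y$ are the states just before the query. By (iii), $|W_{t+1}-W_t|\le2.04\,\theta$.

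Let $p(x)$ be the error probability on input $x$, and let $T$ be the number of queries. By (i), the strings of a pair have disjoint sets of valid answers. Hence $|\langle\psi_T^x,\psi_T^y\rangle|\le\sqrt{p(x)}+\sqrt{p(y)}$. By (ii) and Jensen's inequality, $|W_T|\le2.04\sqrt{0.1}<0.65$. Therefore
\[
T=\Omega(1/\theta)=\Omega\big(\min\{N^2/g^7,\ \sqrt N/(g^3\eta)\}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Items 1--3 and the upper bound for the gap are Corollary \ref{cor:sign} and Theorem \ref{thm:lower}. For the remaining lower bound, a solution of Problem \ref{prob}(c) gives the estimate $\tilde\mu+\widetilde\Delta/2$ of $\lambda_k$, with error at most $\epsilon\Delta_k$. By Fact \ref{fact:rmt}(iv), this is at most $\epsilon K/N$ with probability $1-o(1)$. After enlarging $c$, Theorem \ref{thm:lower} applies with $\eta=\epsilon K/N$.
\end{proof}

\section{Conclusion}

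For random sign matrices, at accuracies a polylogarithmic factor below $1/N$ and beyond, the quantum time and query complexities of the $k$-th eigenvalue agree up to logarithmic factors. They rise from about $N^{3/2}$ to $N^2$ as the accuracy improves, and then stop growing. The algorithms need only an upper bound on the density of eigenvalues near the target.

We have not settled the worst case. If a constant fraction of the spectrum lies in a tiny interval around $\lambda_k$, then $d=\Theta(N)$ in Theorem \ref{thm:pair} at all scales above that interval, and the theorem gives no speed-up. Whether every Hermitian matrix admits a high-precision quantum algorithm faster than matrix multiplication remains open.

\begin{thebibliography}{99}\small
\bibitem{Aar} S. Aaronson. Lower bounds for local search by quantum arguments. \emph{SIAM J. Comput.} 35 (2006).
\bibitem{AC} N. Ailon, B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.} 39 (2009).
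\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin. Matrix regularizing effects of Gaussian perturbations. arXiv:1509.01799.
\bibitem{ADV} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.
\bibitem{Amb02} A. Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64 (2002).
\bibitem{Amb12} A. Ambainis. Variable time amplitude amplification and quantum algorithms for linear algebra problems. STACS 2012.
\bibitem{Simons} N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394.
\bibitem{Aug} B. Augustino et al. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.} 23 (2023).
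\bibitem{BHMT} G. Brassard, P. H\o yer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305 (2002).
\bibitem{BHK} C. Bravo-Prieto, A. W. Harrow, R. Kothari. An optimal quantum linear systems algorithm. arXiv:2609.35660.
\bibitem{CS} A. Carrera Vazquez, A. Sobczyk. Spectral gaps with quantum counting queries and oblivious state preparation. arXiv preprint (2025); accepted in \emph{Quantum} (2026).
\bibitem{CGJ} S. Chakraborty, A. Gily\'en, S. Jeffery. The power of block-encoded matrix powers. ICALP 2019.
\bibitem{CGW} Y. Chen, A. Gily\'en, R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. arXiv:2405.14765.
\bibitem{CNW} M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP 2016.
\bibitem{CGK} J.-M. Combes, F. Germinet, A. Klein. Generalized eigenvalue-counting estimates for the Anderson model. arXiv:0804.3202.
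\bibitem{Dal} A. M. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086.
\bibitem{DLS} A. M. Dalzell, J. Li, Y. Su. Faster quantum linear system solver beyond the condition number. arXiv:2607.07691.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.} 53 (2011).
\bibitem{Hark} A. Harkness, M. Mohammadisiahroudi, B. Augustino, G. Nannicini, T. Terlaky. An analysis of iterative refinement for quantum linear system solvers. arXiv:2609.10250.
\bibitem{KP} I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.
\bibitem{LT} L. Lin, Y. Tong. Near-optimal ground state preparation. \emph{Quantum} 4 (2020).
\bibitem{LS} G. H. Low, Y. Su. Quantum linear system algorithm with optimal queries to initial state preparation. arXiv:2410.18178.
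\bibitem{NTV} H. Nguyen, T. Tao, V. Vu. Random matrices: tail bounds for gaps between eigenvalues. \emph{Probab. Theory Relat. Fields} 167 (2017).
\bibitem{NSYL} H. Ni, R. Sarkar, L. Ying, L. Lin. Inverse nonlinear fast Fourier transform on SU(2) with applications to quantum signal processing. arXiv:2505.12615.
\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026).
\bibitem{Rall} P. Rall. Quantum algorithms for estimating physical quantities using block-encodings. arXiv:2004.06832.
\bibitem{Sob} A. Sobczyk. Deterministic complexity analysis of Hermitian eigenproblems. ICALP 2025.
\bibitem{TV1} T. Tao, V. Vu. Random matrices: universality of local eigenvalue statistics. \emph{Acta Math.} 206 (2011).
\bibitem{TV2} T. Tao, V. Vu. Random matrices: universality of local eigenvalue statistics up to the edge. \emph{Comm. Math. Phys.} 298 (2010).
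\bibitem{Tre} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{Tro11} J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.} 3 (2011).
\bibitem{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WZ} L.-W. Wang, A. Zunger. Solving Schr\"odinger's equation around a desired energy. \emph{J. Chem. Phys.} 100 (1994).
\end{thebibliography}

\appendix
\section{Preliminaries on block-encodings}

Rectangular matrices, vectors and scalars are encoded by padding them with zeros. Products, linear combinations and block matrices with $O(1)$ terms can be encoded with $O(1)$ calls to the encodings of those terms. The normalizations multiply or add accordingly \cite{GSLW}.

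\begin{fact}[\cite{KP,CGJ,GSLW}]\label{fact:enc}
The following block-encodings take time $\tO(1)$ per call.
\begin{enumerate}
\item[(i)] A matrix or vector $X$ stored in a QRAM data structure has a $\|X\|_F$-block-encoding. The data structure holds the entries and partial sums of their squared magnitudes, and is built in nearly linear time.
\item[(ii)] A Hermitian matrix $H$ with at most $s$ nonzero entries per row has an $s\|H\|_{\max}$-block-encoding, given queries to its entries and their positions. For $s=N$, entry queries suffice.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:qsvt}
Let $\varphi$ be odd, real on $\mathbb R$, efficiently computable, and analytic and bounded on the strip $|\operatorname{Im}u|\le1$. Let $\gamma\in(0,1]$, and let $A$ be Hermitian with a $1$-block-encoding. Then $\varphi(A/\gamma)$ has an $O(1)$-block-encoding, up to negligible error, of cost $\tO(1/\gamma)$.

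If $M$ has an $O(1)$-block-encoding and $\|M^{-1}\|=O(1/g)$, then $gM^{-1}$ has an $\tO(1)$-block-encoding, up to negligible error, of cost $\tO(1/g)$.
\end{fact}
\begin{proof}
The Chebyshev interpolant of $\varphi(a/\gamma)$ of degree $O(\gamma^{-1}\log(1/(\gamma\xi)))$ has error at most $\xi$ on $[-1,1]$ \cite[Chapter 8]{Tre}. It can be computed by the FFT. Scale it to have maximum at most $1/2$, and apply singular value transformation \cite{GSLW}. The phase factors can be computed in time nearly linear in the degree \cite{NSYL}.

For the inverse, apply this to the normalized Hermitian dilation of $M$, with $\varphi(u)=(1-e^{-u^2})/u$ and $\gamma=\Theta(g/\sqrt{\log(1/\xi)})$. On its spectrum, $\gamma^{-1}\varphi(a/\gamma)$ equals $1/a$ up to relative error $\xi$.
\end{proof}

The functions $\erf(u)$ and $(1+u^2)(\erf(u)-\erf(u/2))$ used in Lemma \ref{lem:count} satisfy these hypotheses.

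\begin{fact}\label{fact:read}
Given an $\tO(1)$-block-encoding, the following can be estimated to within $\theta$ with high probability:
\begin{enumerate}
\item[(i)] a scalar, at cost $\tO(1/\theta)$;
\item[(ii)] a vector supported on $r$ known coordinates, in Euclidean norm and including its phase, at cost $\tO(r/\theta^2)$ in the QRAM model.
\end{enumerate}
\end{fact}
\begin{proof}
Part (i) is amplitude estimation \cite{BHMT} applied to a Hadamard test.

Part (ii) is a simple form of the tomography in \cite{CGW}. Let $\psi$ be the encoded vector divided by its normalization. Controlled on a qubit in the state $|+\rangle$, either run the encoding or prepare the uniform superposition over the $r$ coordinates. Apply a Hadamard gate to the control and measure.

The outcome $(\pm,j)$, with $j$ in the support and all ancillas zero, has probability $|r^{-1/2}\pm\psi_j|^2/4$. Output $\pm\sqrt r\,e_j$ in that case, and $0$ otherwise. The output has mean $\operatorname{Re}\psi$ and squared norm at most $r$. So an average of $\tO(r/\theta^2)$ samples is accurate enough with probability $0.9$. Repeat this $O(\log(1/\delta))$ times and keep an estimate that is close to a majority of the others. A phase gate gives $\operatorname{Im}\psi$ in the same way.
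\end{proof}

\end{document}
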